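\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\real}{\mathbb{R}}
\newcommand{\cplx}{\mathbb{C}}
\newcommand{\range}{\mathcal{R}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Pf}{\mathfrak{P}}
\newcommand{\ic}{\mathcal{I}_C}
\newcommand{\Span}{\operatorname{span}}
\newcommand{\spec}{\operatorname{spec}}
\newcommand{\sprad}{\operatorname{sprad}}
\newcommand{\rrmse}{\operatorname{RRMSE}}

\title{\Large\bf Swapping Matrix Factors Proves the Forward-Backward\\
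Error Formula for Extended Dynamic Mode Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Extended Dynamic Mode Decomposition (EDMD) uses data to predict the
evolution of the functions spanned by a dictionary. Haseli and Cort\'es
showed that, if the dictionary's two data matrices have full column rank,
then the largest relative root mean square error of the one-step predictions
on the data is the square root of the forward-backward consistency index. We
give a proof of this theorem in a few lines. The largest error is the norm of
a product of two projections, and swapping the order of two matrix factors,
twice, turns the square of this norm into the index. The argument needs no
change of basis, principal angles, or case distinctions. It uses the rank
condition only for the matrix of successor data.
\end{abstract}

\section{Introduction}
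The Koopman operator describes a nonlinear system through its linear action
on functions. Computations restrict this action to the span of a finite
dictionary, which causes prediction errors unless the span is invariant. The
consistency index gives the worst relative error on the data in closed form,
in terms of two least-squares fits. The goal of this paper is to derive that
formula as directly as possible.

\medskip
\textit{Literature Review:} The operator goes back to~\cite{K31}, and
Extended Dynamic Mode Decomposition (EDMD) was introduced in~\cite{WKR15}.
The consistency index and the error formula are due to Haseli and
Cort\'es~\cite{HC22}. Their proof first locates the spectrum of the
consistency matrix, using a change of basis. It then relates the index to a
difference of projections, and finally constructs a function that attains the
bound. Each of the last two stages has three cases and relies on the spectral
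results for pairs of projections in~\cite{AHT85}.

Later work offers two other routes. The work~\cite{HC23} identifies the worst
relative error with the sine of the largest principal angle between a
subspace and its image (see also~\cite[Theorem~2.5]{SC26}), while
\cite[Lemma~4.2]{SC26} uses two QR factorizations and a singular value
decomposition to show that the eigenvalues of the consistency matrix are the
squared sines of the principal angles. The work closest to this paper, and
the simplest earlier argument we know of, is the extension to control systems
by Haseli, Cort\'es, and Burdick~\cite[Theorem~V.1]{HCB26}. It
orthonormalizes the successor data, expands the error as a Rayleigh quotient,
and returns to the original basis by a similarity transformation.

\medskip
\textit{Statement of Contributions:} We prove\footnote{For a real matrix $S$,
we write $S^T$ for its transpose and $S^\dagger$ for its Moore--Penrose
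pseudo-inverse. Matrices act on complex vectors, so the range $\range(S)$ is
a complex subspace and $\|S\|_2$ is the maximum of the Euclidean norm
$\|Sz\|_2$ over complex $z$ with $\|z\|_2\le1$. The matrix $SS^\dagger$ is
the orthogonal projection onto $\range(S)$, and $S^\dagger S=I$ if $S$ has
full column rank. For square $S$, $\spec(S)$ is the set of complex
eigenvalues and $\sprad(S)$ is their largest modulus.} the main theorem
of~\cite{HC22} at full strength, assuming only that the dictionary evaluated
on the successor states has full column rank. The contribution is the proof.
Its ingredients are familiar: the expression of the error as a projection
residual and the fact that $UV$ and $VU$ have the same nonzero eigenvalues
both appear in~\cite{HC22}, and norms of products of projections are a
classical way to measure the gap between subspaces~\cite{AG93,KJA07}. Our
observation is that swapping factors, together with the standard formula for
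the $2$-norm, makes the remaining steps of the earlier proofs unnecessary. We
prove these two textbook facts in the appendix, so no result cited above is
assumed.

\section{Preliminaries}
We collect the definitions needed to state the theorem, in the notation
of~\cite{HC22}.

\subsubsection*{Koopman Operator}
Let $x^+=T(x)$ be a system on $\Mc\subseteq\real^n$. On a vector space of
functions $f:\Mc\to\cplx$ that is closed under composition with $T$, the
Koopman operator acts by $\Kc f=f\circ T$.

\subsubsection*{Extended Dynamic Mode Decomposition}
A dictionary is a row $D=[d_1,\dots,d_{N_d}]$ of real-valued functions in
this space, and $\Span(D)$ is their complex span. The data are matrices
$X,Y\in\real^{N\times n}$ whose rows $x_i^T$ and $y_i^T$ satisfy
$y_i=T(x_i)$. We write
\begin{align*}
A:=D(X),\qquad B:=D(Y)
\end{align*}
for the $N\times N_d$ matrices with rows $D(x_i)$ and $D(y_i)$. The forward
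and backward EDMD matrices are
\begin{align*}
K_F=A^\dagger B,\qquad K_B=B^\dagger A .
\end{align*}
For $f(\cdot)=D(\cdot)v$ with $v\in\cplx^{N_d}$, EDMD predicts $\Kc f$ by
$\Pf_{\Kc f}(\cdot)=D(\cdot)K_Fv$. The relative root mean square error of
this prediction on the data is
\begin{align}\label{eq:rrmse}
\rrmse_f:=
\frac{\sqrt{\frac1N\sum_{i=1}^N|\Kc f(x_i)-\Pf_{\Kc f}(x_i)|^2}}
     {\sqrt{\frac1N\sum_{i=1}^N|\Kc f(x_i)|^2}} .
\end{align}
The work~\cite{HC22} requires both $A$ and $B$ to have full column rank. We
use only the second of these conditions.

\begin{assumption}[Full Rank Successor Data]\label{a:rank}
The matrix $B=D(Y)$ has full column rank.
\end{assumption}

Under Assumption~\ref{a:rank}, the function $f=Dv$ is nonzero if and only if
$Bv\ne0$. Hence~\eqref{eq:rrmse} is defined for every nonzero $f\in\Span(D)$.

\begin{definition}[Consistency Matrix and Index~\cite{HC22}]
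We call $M_C=I-K_FK_B$ the \emph{consistency matrix} and $\ic=\sprad(M_C)$
the \emph{consistency index}.
\end{definition}

\section{Motivation and Problem Statement}
Two features of $M_C$ obscure its relation to~\eqref{eq:rrmse}. First, it is
not symmetric in general, which is why the earlier proofs pass to an
orthonormal basis. Second, for $A$ of full column rank we have
$M_C=A^\dagger(A-BK_B)$. Thus $M_C$ is built from the residual of the
\emph{backward} fit, whereas~\eqref{eq:rrmse} measures the \emph{forward}
one. We seek a single device that deals with both.

\begin{problem}[Direct Derivation of the Error Formula]\label{prob:direct}
Under Assumption~\ref{a:rank}, express the largest value of $\rrmse_f$ in
terms of $\ic$ without changing the dictionary's basis and without analyzing
the spectrum of $M_C$ beforehand.
\end{problem}

\section{Swapping Factors Yields EDMD's Prediction Accuracy on Data}
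The following statement contains the main theorem of~\cite{HC22}. Its proof
solves Problem~\ref{prob:direct}.

\begin{theorem}[$\sqrt{\ic}$ is the Largest Relative Error of EDMD]
\label{t:main}
Under Assumption~\ref{a:rank},
\begin{align*}
\max_{f\in\Span(D)\setminus\{0\}}\rrmse_f=\sqrt{\ic}.
\end{align*}
\end{theorem}

We show that both sides equal $\|QP\|_2$, where
\begin{align*}
P:=BB^\dagger,\qquad Q:=I-AA^\dagger
\end{align*}
are the orthogonal projections onto $\range(B)$ and $\range(A)^\perp$. We
begin with the index.

\begin{proposition}[Consistency Index and Product of Projections]
\label{p:product}
Under Assumption~\ref{a:rank}, $\|QP\|_2^2=\ic$.
\end{proposition}
\begin{proof}
Since $(QP)^T(QP)=PQP=B\,(B^\dagger QP)$, we have
\begin{subequations}\label{eq:chain}
\begin{align}
\|QP\|_2^2
&=\sprad\big(B\,(B^\dagger QP)\big)
&&\text{by Lemma~\ref{l:norm}},\label{eq:c1}\\
&=\sprad(B^\dagger QB)
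&&\text{by Lemma~\ref{l:swap}(a) and } PB=B,\label{eq:c2}\\
&=\sprad(I-K_BK_F)
&&\text{as } B^\dagger QB=B^\dagger B-(B^\dagger A)(A^\dagger B),
\label{eq:c3}\\
&=\sprad(I-K_FK_B)
&&\text{by Lemma~\ref{l:swap}(b)},\label{eq:c4}
\end{align}
\end{subequations}
where~\eqref{eq:c3} uses Assumption~\ref{a:rank} in the form $B^\dagger B=I$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
For $f=Dv$, the values of $\Kc f$ at $x_1,\dots,x_N$ form the vector $w=Bv$,
and those of $\Pf_{\Kc f}$ form $AK_Fv=AA^\dagger w$. Hence
$\rrmse_f=\|Qw\|_2/\|w\|_2$, where $w$ runs through
$\range(B)\setminus\{0\}$. The projection $P$ maps the closed unit ball of
$\cplx^N$ onto that of $\range(B)$, so this ratio has maximum $\|QP\|_2$. By
Proposition~\ref{p:product}, this equals $\sqrt{\ic}$.
\end{proof}

This completes the argument. The rest of the section compares it with the
earlier ones and records some consequences.

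\begin{remark}[Comparison with the Closest Proof]
The proof of~\cite[Theorem~V.1]{HCB26} also starts from the ratio
$\|Qw\|_2/\|w\|_2$. Transposed to our notation, it continues as follows:
\begin{enumerate}
\item[(i)] factor $B=\bar BR$, where $\bar B$ has orthonormal columns, and
change variables in the maximum;
\item[(ii)] expand the numerator into the quadratic form of
$I-\bar B^TAA^\dagger\bar B$;
\item[(iii)] apply the Rayleigh principle;
\item[(iv)] compute $(\bar BR)^\dagger$ to show that the matrix in~(ii) is
similar to $I-K_BK_F$.
\end{enumerate}
This yields the largest eigenvalue of $I-K_BK_F$. To reach
Theorem~\ref{t:main}, one must still (v) note that this eigenvalue is the
spectral radius and (vi) swap $K_B$ and $K_F$. Our proof keeps only the tools
behind (iii) and~(vi), which are Lemmas~\ref{l:norm} and~\ref{l:swap}. The
swap in~\eqref{eq:c2} replaces (i), (ii), and~(iv). Step~(v) does not arise,
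because~\eqref{eq:chain} works with spectral radii throughout.
\end{remark}

\begin{remark}[Role of the Hypotheses]
The rank of $B$ enters~\eqref{eq:chain} only at~\eqref{eq:c3}. Thus, for any
$A$ and any $B\neq0$, the same proof gives
\begin{align*}
\max_{f=Dv,\;Bv\ne0}\rrmse_f=\sqrt{\sprad(B^\dagger B-K_BK_F)}.
\end{align*}
Assumption~\ref{a:rank} cannot be dropped from Theorem~\ref{t:main} itself.
Take $T\equiv0$ on $\real$, $D(x)=[1,x]$, and the two data points $x_1=0$,
$x_2=1$. Then $A$ is invertible, so $Q=0$ and all predictions are exact on
the data. However, $B$ is singular, so $1\in\spec(M_C)$.

Likewise, only~\eqref{eq:c4} needs $A$ and $B$ to have the same number of
columns. Therefore \eqref{eq:c1}--\eqref{eq:c3} also apply to the rectangular
regressions of~\cite{HCB26}.
\end{remark}

Under Assumption~\ref{a:rank}, Proposition~\ref{p:product} shows at once that
$\ic\in[0,1]$ and that $\ic$ does not depend on the basis of $\Span(D)$,
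since $P$ and $Q$ do not. The intermediate theorem on which~\cite{HC22}
builds its proof also becomes a consequence, through the classical argument
for the gap between two subspaces~\cite[Section~34]{AG93}.

\begin{corollary}[Difference of Projections~\cite{HC22}]
If both $A$ and $B$ have full column rank, then
$\sprad(BB^\dagger-AA^\dagger)=\sqrt{\ic}$.
\end{corollary}
\begin{proof}
Let $\Delta=BB^\dagger-AA^\dagger=QP-(I-Q)(I-P)$. By
Proposition~\ref{p:product}, $\|QP\|_2^2=\ic$. Interchanging $A$ and $B$ in
\eqref{eq:c1}--\eqref{eq:c3} gives $\|(I-P)(I-Q)\|_2^2=\ic$, and the
transpose $(I-Q)(I-P)$ has the same norm. The ranges of $Q$ and $I-Q$ are
orthogonal, so for all $z\in\cplx^N$,
\begin{align*}
\|\Delta z\|_2^2
&=\|QPz\|_2^2+\|(I-Q)(I-P)z\|_2^2\\
&\le\ic\big(\|Pz\|_2^2+\|(I-P)z\|_2^2\big)=\ic\|z\|_2^2 .
\end{align*}
Conversely, $\Delta P=QP$ gives $\|\Delta\|_2\ge\sqrt{\ic}$. As $\Delta$ is
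real and symmetric, $\sprad(\Delta)=\|\Delta\|_2=\sqrt{\ic}$.
\end{proof}

\section{Conclusions}
For successor data of full column rank, we have derived the error formula of
Haseli and Cort\'es from the formula for the $2$-norm and two swaps of matrix
factors. The first swap passes from the space of samples to the space of
dictionary coefficients, and the second exchanges the forward and backward
models. Every step is an equality, so the error bound and its tightness are
obtained together.

\appendix
\section{Basic Algebraic Results}
Both lemmas are standard (see, e.g.,~\cite{HJ13}). We include their proofs to
keep the paper self-contained.

\begin{lemma}[Formula for the $2$-Norm]\label{l:norm}
Every real matrix $S$ satisfies $\|S\|_2^2=\sprad(S^TS)$.
\end{lemma}
\begin{proof}
The symmetric positive semidefinite matrix $S^TS$ has an orthonormal basis of
eigenvectors, with eigenvalues $\lambda_j\ge0$. If $z$ has coordinates $c_j$
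in this basis, then $\|Sz\|_2^2=\sum_j\lambda_j|c_j|^2$. The maximum of this
sum subject to $\sum_j|c_j|^2\le1$ is $\max_j\lambda_j$.
\end{proof}

\begin{lemma}[Swapping Factors]\label{l:swap}
For $U\in\real^{p\times q}$ and $V\in\real^{q\times p}$,
\begin{enumerate}
\item[(a)] $\sprad(UV)=\sprad(VU)$;
\item[(b)] if $p=q$, then $\sprad(I-UV)=\sprad(I-VU)$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $UVz=\lambda z\ne0$, then $Vz\ne0$ and $VU(Vz)=\lambda Vz$. By symmetry,
$UV$ and $VU$ have the same nonzero eigenvalues, which gives~(a). If $p=q$,
then also $\det(UV)=\det(VU)$, so $\spec(UV)=\spec(VU)$, which gives~(b).
\end{proof}

\end{document}
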